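# Sharp Bias Bounds for Regionwise Likelihoods in Spatial Scan Mixtures

Claude

*Autonomous unpublished manuscript*

Suppose that each of $I$ scan regions supplies $n$ independent observations from a finite exponential-family mixture, with shared components and region-specific weights. Priebe and Chen (2001) stated that the joint likelihood estimate of the components is asymptotically biased for almost every parameter value. We extend this to a class of regionwise likelihoods that includes penalized, integrated, variational, and classification likelihoods, with any penalty or prior fixed in advance. For every $n$ and every set of distinct components, each such estimate is inconsistent unless the weights satisfy, on average, a nontrivial polynomial equation. Under a third-moment condition, its worst-case error over the weights is at least a constant times $n^{-1/2}$, however large $I$ is. Under an identifiability condition, and with the average weight of each component bounded below, joint likelihood attains this order and the borrowed strength estimate has error $O((nI)^{-1/2})$. Both conditions hold for univariate normal mixtures on a compact parameter set that fixes the labels.

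KEY WORDS: Borrowed strength; EM algorithm; Incidental parameters; Minimax bias; Mixture models; Spatial scan analysis.

Spatial scan analysis looks for anomalies in an image by comparing density estimates from many small windows. Priebe and Chen (2001) modeled the density in the $i$th window as

$$\alpha(\xi;\psi,\lambda^i)=\sum_{t=1}^m\lambda_t^i\,C(\xi;\psi_t).\tag{1}$$

Here $\psi$ is structural and the weights $\lambda^i$ are incidental, in the terminology of Neyman and Scott (1948). Joint likelihood (JL) maximizes over $\psi$ and all the $\lambda^i$ together. Borrowed strength profile likelihood (BSPL; Priebe 1996) first estimates $\psi$ by fitting one mixture to the pooled data.

Theorem 1 of Priebe and Chen states that, under nonorthogonality and regularity conditions, the JL estimate is asymptotically biased for almost every $(\psi,\lambda)$ when the window size $n$ is fixed. Their proof sketch observes that unbiasedness is a polynomial equation in the weights, but does not show that the equation is nontrivial. The theorem also leaves open how large the bias is, and whether a better treatment of the local weights would remove it.

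We answer these questions for *regionwise likelihoods*, which eliminate the weights one region at a time by a fixed convex criterion. Theorem 1 shows that the polynomial is nontrivial for every such criterion, every $n$, and every $\psi$ with distinct components. It needs no condition on orthogonality or on the Fisher information of the mixture. Theorem 2 shows, under moment and identifiability conditions, that the smallest worst-case error in the class has exact order $n^{-1/2}$ and that JL attains it. The worst case is over weights that give each component a minimum overall share. Theorem 3 shows, under related conditions, that JL has bias at least of this order whenever a large enough fraction of the regions is pure background.

The closest earlier results concern particular estimates. For $n=1$, JL is the classification likelihood, whose bias was shown by Marriott (1975) and Bryant and Williamson (1978). Labouriau (2020) studied the bias of the mixture score under fixed allocation probabilities. Chen, He, Yang, and Liang (2021) obtained an upper bound of order $\{\log(n\vee I)/n\}^{1/2}$ for a uniformly integrated likelihood in topic models, where identification works differently than it does here. In smooth panel models with interior incidental parameters, the bias is $O(1/n)$ (Hahn and Newey 2004) and can be reduced by a suitable prior (Arellano and Bonhomme 2009). Our larger lower bound comes from the boundary of the simplex. It builds on the classical conflict between unbiasedness and range preservation (Hoeffding 1984; Berger 1990), which we make quantitative and transfer to the structural parameter. We know of no earlier lower bound covering the whole class.

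Section 1 defines the estimates, and Section 2 compares them. Section 3 treats images with sparse targets, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 1. REGIONWISE ESTIMATES FOR FINITE MIXTURES

### 1.1 The Model

Let $C(\xi;\eta)=\exp\{\eta'T(\xi)-\kappa(\eta)\}$ be a minimal exponential family of densities with respect to a $\sigma$-finite measure, with open natural parameter space $\mathcal N\subset\mathbb R^k$. The mean map $\mu(\eta)=\nabla\kappa(\eta)$ is then one-to-one. The true parameter $\psi^0\in\mathcal N^m$ has $m\ge2$ distinct components. We write $f_t=C(\cdot;\psi_t^0)$ and $\mu_t=\mu(\psi_t^0)$.

Let $\Delta$ be the closed simplex of weights, with vertices $e_1,\dots,e_m$. A *design* is a nonrandom sequence $\lambda^1,\lambda^2,\dots$ in $\Delta$. The observations $\xi_j^i$, for $i\le I$ and $j\le n$, are independent, and $\xi_j^i$ has density $\alpha(\cdot;\psi^0,\lambda^i)$. Expectation for one region with weights $\lambda$ is denoted by $E_\lambda$.

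Because mixture likelihoods can be unbounded, we maximize over a compact set $\Psi\subset\mathcal N^m$ that has $\psi^0$ in its interior. Fix $r>0$ so that the closed ball of radius $r$ about $\psi^0$ lies in $\Psi$, and the closed $r$-neighborhood $\Psi^+$ of $\Psi$ lies in $\mathcal N^m$. Let $L$ be the largest eigenvalue of $\nabla^2\kappa(\psi_t)$ over $\psi\in\Psi^+$ and $t\le m$.

### 1.2 Joint Likelihood and Its Relatives

Let $u^i(\psi)$ be the $n\times m$ matrix with entries $\log C(\xi_j^i;\psi_t)$.

**Definition.** A *regionwise likelihood* is a convex function $\Phi:\mathbb R^{n\times m}\to\mathbb R$ that is nondecreasing in each entry and increases by $c$ when a constant $c$ is added to all entries of one row. Its estimate $\hat\psi_\Phi$ is any measurable maximizer over $\Psi$ of

$$Q(\psi)=\frac1{nI}\sum_{i=1}^I\Phi(u^i(\psi)).$$

Put $\phi(u,\lambda)=\sum_j\log\sum_t\lambda_te^{u_{jt}}$. The three defining properties are preserved by suprema and by logarithms of integrals of exponentials, whenever these are finite. The class therefore contains the following criteria.

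1. JL, with $\Phi(u)=\max_{\lambda\in\Delta}\phi(u,\lambda)$. Its estimate is denoted by $\hat\psi_{\rm JL}$.
2. Penalized or constrained JL, $\sup_\lambda\{\phi(u,\lambda)-J(\lambda)\}$, with $J$ bounded below and somewhere finite.
3. Integrated likelihood, $\log\int e^{\phi(u,\lambda)}\pi(d\lambda)$, for any prior $\pi$.
4. The likelihood $\log\sum_z\pi(z)\exp(\sum_ju_{jz_j})$ for any law $\pi$ of the labels within a window, such as a Potts model.
5. Optimized variational lower bounds for items 3 and 4, such as that of Blei, Ng, and Jordan (2003) with fixed hyperparameters.
6. Classification likelihood, $\sum_j\max_tu_{jt}$.

Every subgradient $\rho=(\rho_{jt})$ of $\Phi$ has nonnegative entries, by monotonicity, and unit row sums, by the last property. It therefore allocates each observation among the components, as in the interpretation of EM given by Hathaway (1986). Fix a Borel choice of subgradient, for example the one of least norm, and write $\rho^i(\psi)$ for its value at $u^i(\psi)$. The EM fixed-point equations are $b(\psi)=0$, where $b=(b_1,\dots,b_m)$ and

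$$b_t(\psi)=\frac1{nI}\sum_{i,j}\rho^i_{jt}(\psi)\{T(\xi_j^i)-\mu(\psi_t)\}.\tag{2}$$

### 1.3 Borrowed Strength

If $q$ divides $I$, the regions can be merged into $I/q$ pools of $qn$ observations each, and a regionwise likelihood can be applied to the pools. Let $\hat\psi_q$ be the JL estimate that fits one weight vector to each pool. Then $\hat\psi_1=\hat\psi_{\rm JL}$, and $\hat\psi_I$ is the BSPL estimate.

## 2. COMPARISONS

### 2.1 Asymptotic Bias of Regionwise Estimates

Number the components so that $\mu_1$ is a vertex of the convex hull of $\mu_1,\dots,\mu_m$. Choose $v\in\mathbb R^k$ so that the numbers $a_t=v'(\mu_t-\mu_1)$ are positive for $t\ge2$, with $a_2=1$. Put $D=\max_ta_t$ and $L_1=L\sqrt m\,|v|$. For the sample from one region, define

$$A=\frac1n\sum_{j,t}\rho_{jt}(\psi^0)\,a_t,\qquad P(\lambda)=a'\lambda-E_\lambda A.\tag{3}$$

For a design, put $\bar P_I=I^{-1}\sum_{i\le I}P(\lambda^i)$.

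**Theorem 1.** For every $n\ge1$ and every regionwise likelihood, $P$ is a polynomial of degree at most $n$ that does not vanish identically on $\Delta$. For every design, almost surely,

$$\liminf_{I\to\infty}|\hat\psi_\Phi-\psi^0|\ \ge\ \min\Big\{r,\ L_1^{-1}\liminf_{I\to\infty}|\bar P_I|\Big\}.$$

*Proof.* See Appendix A.1.

If all regions have the same weights $\lambda$, the estimate thus stays a positive distance from $\psi^0$ for all $\lambda$ outside an algebraic set of measure 0. For $m=2$ there are at most $n$ exceptional weight vectors. For JL this gives the conclusion of Priebe and Chen at every $\psi^0$ with distinct components. More generally, if the empirical distribution of the $\lambda^i$ converges to $G$, consistency requires $\int P\,dG=0$.

Some exceptions must be allowed in a statement about the whole class. The criterion $\phi(\cdot,\lambda^*)$, for instance, is the true log-likelihood when every $\lambda^i$ equals $\lambda^*$.

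The obstruction also applies to arbitrary solutions of the EM equations, even for allocation rules that do not come from a criterion.

**Proposition 1.** Let $\rho(\psi)$ be any Borel function of $\psi$ and one region's sample, with nonnegative entries and unit row sums, that is continuous at $\psi^0$ for almost every sample. Define $b$ and $P$ by (2) and (3). Then $P$ is again a nonzero polynomial on $\Delta$. If $\liminf|\bar P_I|>0$, there is a neighborhood of $\psi^0$ that, almost surely, contains no solution of $b(\psi)=0$ for all large $I$.

*Proof.* See Appendix A.2.

### 2.2 Comparison Between JL and the Other Regionwise Estimates

The lower and upper bounds require one condition each.

**(A)** The components can be numbered so that $\mu_1$ is a vertex as above and $3\psi_2^0-2\psi_1^0\in\mathcal N$. The second requirement is equivalent to $\int f_2^3/f_1^2<\infty$.

**(B)** The $m(k+1)$ functions $f_t$ and $T_lf_t$ are linearly independent. Moreover, for $\psi$ in some neighborhood of $\Psi$, an identity $\alpha(\cdot;\psi,\tilde\lambda)=\alpha(\cdot;\psi^0,\lambda)$ with $\tilde\lambda,\lambda\in\Delta$ and all $\lambda_t>0$ implies $\psi=\psi^0$.

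Under (B) we take $r$ small enough that $\Psi^+$ lies in this neighborhood. The first part of (B) says that the Fisher information of (1) is positive definite at interior weights.

Condition (A) holds for every univariate normal mixture with unknown means and variances: take two vertices of the convex hull, and give label 1 to the one with the larger variance. It also holds whenever $\mathcal N=\mathbb R^k$.

Condition (B) holds for univariate normal mixtures when $\Psi$ contains no other permutation of $\psi^0$. Its second part follows from the uniqueness of the mixing distribution of a finite normal mixture (Teicher 1963). Its first part follows by letting $\xi\to\infty$ in a linear relation and removing the dominant terms in turn.

Fix $0<\gamma\le1/(2m)$, and let $\mathcal D_I$ be the set of designs with $I^{-1}\sum_{i\le I}\lambda_t^i\ge\gamma$ for every $t$. Each component must therefore appear in the image, although it may be absent from individual regions.

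**Theorem 2.** There are constants $c_1,c_2\in(0,\infty)$, depending only on the family, $\psi^0$, $\Psi$, and $\gamma$, with the following properties.

1. Under (A), for every $n\ge1$ and every regionwise likelihood $\Phi$, there is a design belonging to all the $\mathcal D_I$ for which

$$E|\hat\psi_\Phi-\psi^0|\ge\frac{c_1}{\sqrt n}\quad\text{for all }I\ge2,\qquad \liminf_{I\to\infty}|\hat\psi_\Phi-\psi^0|\ge\frac{c_1}{\sqrt n}\quad\text{a.s.}$$

2. Under (B), for all $n,I\ge1$ and every design in $\mathcal D_I$,

$$E|\hat\psi_{\rm JL}-\psi^0|\le\frac{c_2}{\sqrt n}.$$

If the design belongs to $\mathcal D_I$ for all large $I$, then also $\limsup_I|\hat\psi_{\rm JL}-\psi^0|\le c_2/\sqrt n$ almost surely.

*Proof.* See Appendixes A.3 and A.4.

Under both conditions, therefore,

$$\frac{c_1}{\sqrt n}\ \le\ \inf_\Phi\,\sup_{\mathcal D_I}E|\hat\psi_\Phi-\psi^0|\ \le\ \sup_{\mathcal D_I}E|\hat\psi_{\rm JL}-\psi^0|\ \le\ \frac{c_2}{\sqrt n}$$

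for all $n\ge1$ and $I\ge2$. The infimum allows the penalty or prior to be tuned to $n$, $I$, and even $\psi^0$. No such tuning improves on JL in the worst case by more than a constant factor.

### 2.3 Comparison With the BSPL Estimate

The same bounds determine how much is gained by pooling.

**Corollary 1.** Let $q$ divide $I$. Under (B),

$$\sup_{\mathcal D_I}E|\hat\psi_q-\psi^0|\le\frac{c_2}{\sqrt{qn}}.$$

In particular, BSPL has expected error at most $c_2/\sqrt{nI}$. Under (A), if $q\le I/2$, every regionwise likelihood applied to the pools has worst-case expected error over $\mathcal D_I$ at least $c_1/\sqrt{qn}$.

*Proof.* See Appendix A.5.

Under both conditions, these methods can achieve the rate $(nI)^{-1/2}$ uniformly over $\mathcal D_I$ exactly when the number of pools stays bounded.

## 3. APPLICATION TO SPARSE TARGETS

In target recognition most windows contain only background. Suppose that the background is described by the single component $f_1$. For JL, the exceptions allowed by Theorem 1 then disappear.

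**Theorem 3.** Assume (B), that $\mu_1$ is a vertex of the convex hull of the $\mu_t$, and that $2\psi_t^0-\psi_1^0\in\mathcal N$ for every $t$. There are constants $\pi_0<1$ and $c_3>0$, not depending on $n$, with the following property. For every $n\ge1$, and every design in which the fraction of regions with $\lambda^i=e_1$ is eventually at least $\pi_0$,

$$\liminf_{I\to\infty}|\hat\psi_{\rm JL}-\psi^0|\ge\frac{c_3}{\sqrt n}\quad\text{a.s.}$$

*Proof.* See Appendix A.6.

The weights in the remaining regions are arbitrary. If the design also belongs eventually to $\mathcal D_I$ for some $\gamma>0$, Theorem 2 supplies the matching upper bound. For two normal components with fixed labels, the hypotheses hold whenever the target variance is less than twice the background variance.

## 4. DISCUSSION

The bias described by Priebe and Chen does not depend on maximizing over the weights. Every regionwise likelihood implicitly estimates $a'\lambda$ by the nonnegative statistic $A$, and such a statistic cannot be unbiased throughout a neighborhood of a vertex of the simplex. Averaging over more regions does not reduce that bias, whereas pooling before allocating does.

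The results assume independent observations, equal window sizes, and estimation of all component parameters. The class excludes priors learned across regions, as in Kiefer and Wolfowitz (1956), which are themselves a way of borrowing strength. It also excludes separate $\psi$-dependent adjustments such as that of Cox and Reid (1987).

We have determined the order of the minimax error, but not its constant, and we have not determined the order when (A) fails. The lower bound $n^{-1/2}$ is not asserted for designs whose weights all stay away from the boundary.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

**Lemma 1.** For every sample, every $\psi\in\Psi$, and every $\tilde\psi$ with $|\tilde\psi-\psi|\le r$,

$$Q(\tilde\psi)\ge Q(\psi)+b(\psi)'(\tilde\psi-\psi)-\tfrac L2|\tilde\psi-\psi|^2.\tag{A.1}$$

Consequently $|\hat\psi_\Phi-\psi^0|\ge\min\{r,|b(\psi^0)|/L\}$.

*Proof.* Taylor's theorem for $\kappa$ gives

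$$u^i_{jt}(\tilde\psi)-u^i_{jt}(\psi)\ge(\tilde\psi_t-\psi_t)'\{T(\xi_j^i)-\mu(\psi_t)\}-\tfrac L2|\tilde\psi_t-\psi_t|^2.$$

Multiply by $\rho^i_{jt}(\psi)\in[0,1]$, sum, and use the subgradient inequality for $\Phi$. This proves (A.1).

Let $d=|\hat\psi_\Phi-\psi^0|$, and suppose that $d<r$ and $b^0=b(\psi^0)\ne0$. Then $\hat\psi_\Phi$ is an interior maximizer, so (A.1) forces $b(\hat\psi_\Phi)=0$. In particular $d>0$. Applying (A.1) at $\hat\psi_\Phi$ and then at $\psi^0$,

$$Q(\psi^0)+\tfrac L2d^2\ge Q(\hat\psi_\Phi)\ge Q\big(\psi^0+d\,b^0/|b^0|\big)\ge Q(\psi^0)+d|b^0|-\tfrac L2d^2.$$

Hence $|b^0|\le Ld$. ∎

Let $W=v'\sum_tb_t(\psi^0)$. Because $|W|\le\sqrt m\,|v|\,|b(\psi^0)|$, Lemma 1 gives

$$|\hat\psi_\Phi-\psi^0|\ge\min\{r,|W|/L_1\}.\tag{A.2}$$

Write $A^i$ for the statistic (3) in region $i$. The rows of $\rho^i$ sum to 1, and $Ev'\{T(\xi_j^i)-\mu_1\}=a'\lambda^i$. Therefore

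$$W=V+\frac1I\sum_i(a'\lambda^i-A^i),\qquad V=\frac1{nI}\sum_{i,j}v'\{T(\xi_j^i)-ET(\xi_j^i)\}.\tag{A.3}$$

The regional contributions are independent and have uniformly bounded variances. Kolmogorov's strong law gives $W-\bar P_I\to0$ almost surely, and (A.2) yields the inequality in the theorem.

Conditioning on the component labels,

$$E_\lambda A=\sum_{t_1,\dots,t_n}\lambda_{t_1}\cdots\lambda_{t_n}\int A\prod_jf_{t_j}(\xi_j),\tag{A.4}$$

so $P$ is a polynomial of degree at most $n$. Suppose that $P(e_1)=0$. Because $a_1=0$ and $A\ge0$, we have $A=0$ almost surely under $e_1$. All the densities are positive, so $A=0$ almost surely under $e_2$ as well. Then $P(e_2)=a_2=1$. Thus $P$ does not vanish identically. ∎

### A.2 Proof of Proposition 1

Equations (A.3) and (A.4) and the last paragraph use only the nonnegativity and row sums of $\rho$. So $P\not\equiv0$ and $W-\bar P_I\to0$ almost surely.

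For $\delta\le r$, let $\omega_\delta$ be the supremum over $|\psi-\psi^0|\le\delta$ of the absolute difference between $n^{-1}\sum_{j,t}\rho_{jt}(\psi)v'\mu(\psi_t)$ and its value at $\psi^0$. This function of the sample is universally measurable and bounded, and it tends to 0 almost everywhere as $\delta\to0$. Dominated convergence and the expansion (A.4) give $\sup_\lambda E_\lambda\omega_\delta\to0$.

Choose $\delta$ so that $\sup_\lambda E_\lambda\omega_\delta<\liminf|\bar P_I|$. Throughout the ball of radius $\delta$,

$$\Big|v'\sum_tb_t(\psi)\Big|\ge|W|-\frac1I\sum_i\omega_\delta(\xi_1^i,\dots,\xi_n^i).$$

By the strong law, the right side is almost surely positive for all large $I$. ∎

### A.3 Proof of Part 1 of Theorem 2

**Lemma 2.** Let $g=f_2/f_1-1$, and suppose that $\beta=\max\{1,(\int|g|^3f_1)^{1/3}\}$ is finite. Write $E_s$ for expectation under $n$ independent draws from $(1-s)f_1+sf_2$. If $D\ge1$, every statistic $A$ with values in $[0,D]$ satisfies

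$$\max_{0\le s\le1}|E_sA-s|\ge\epsilon_n:=\frac1{512D^2\beta^3\sqrt n}.$$

*Proof.* Put $h=1/(2\beta\sqrt n)$ and $\theta=1/(2D\beta)$, both at most $1/2$. We compare the three values $s=0,\theta h,h$. Let

$$y_j=hg(\xi_j)\ge-\tfrac12,\qquad \chi(y)=y-\log(1+y),\qquad R=\sum_j\chi(y_j).$$

For $y\ge-1/2$ we have $0\le\chi(y)\le\min(y^2,|y|)$. It follows that

$$(1+|y|)\chi(y)\le2y^2,\qquad(1+|y|)\chi(y)^2\le2|y|^3.$$

At $s=\theta h$, the density of $\xi_j$ relative to $f_1$ is $1+\theta y_j\le1+|y_j|$. Hence

$$E_{\theta h}R\le2nh^2\beta^2=\tfrac12,\qquad \operatorname{var}_{\theta h}R\le2nh^3\beta^3=\tfrac12h\beta.$$

By Chebyshev's inequality, the event $\{R>1/2+1/\theta\}$ contributes at most $D\theta^2h\beta/2=\theta h/4$ to $E_{\theta h}A$. On its complement,

$$\prod_j(1+\theta y_j)\le e^{\theta\sum_jy_j}=e^{\theta R}\prod_j(1+y_j)^\theta\le e^{5/4}\prod_j(1+y_j)^\theta.$$

Hölder's inequality now gives

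$$E_{\theta h}A\le e^{5/4}(E_0A)^{1-\theta}(E_hA)^\theta+\theta h/4.$$

Write the maximum in the lemma as $xh$. Because $\epsilon_n=\theta^2h/64$, we may suppose that $x\le1$. Then $E_0A\le xh$, $E_hA\le2h$, and $E_{\theta h}A\ge(\theta-x)h$. Therefore

$$\tfrac34\theta\le x+e^{5/4}2^\theta x^{1-\theta}\le6\sqrt x,$$

so $x\ge\theta^2/64$. ∎

Condition (A) makes $\beta$ finite. On the edge $\lambda=(1-s)e_1+se_2$ we have $P(\lambda)=s-E_sA$. Lemma 2 therefore supplies $\lambda^*$ with $|P(\lambda^*)|\ge\epsilon_n$.

Let $\lambda^c=(1/m,\dots,1/m)$. If $|P(\lambda^c)|\ge\epsilon_n/5$, use $\lambda^c$ in every region. Otherwise use $\lambda^c$ in the odd regions and $\lambda^*$ in the even regions. For $I\ge2$ at least a third of the regions are even, so in the second case

$$|\bar P_I|\ge\frac{\epsilon_n}3-\frac23\cdot\frac{\epsilon_n}5=\frac{\epsilon_n}5.$$

Either design belongs to every $\mathcal D_I$ and satisfies $|\bar P_I|\ge c/\sqrt n$ for $I\ge2$, where $c=1/(2560D^2\beta^3)$. Theorem 1 gives the almost sure assertion.

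For the expectation, let $\sigma^2=\max_t\int(v'T)^2f_t$ and $M=\sigma^2/(2c)$. By (A.3), $EW=\bar P_I$, $|W|\le|V|+D$, and $EV^2\le\sigma^2/n$. Using $(x-M)_+\le x^2/(4M)$,

$$E\min\{|W|,D+M\}\ge|EW|-E(|V|-M)_+\ge\frac c{\sqrt n}-\frac c{2n}\ge\frac c{2\sqrt n}.$$

By (A.2),

$$|\hat\psi_\Phi-\psi^0|\ge\min\Big\{\frac1{L_1},\frac r{D+M}\Big\}\min\{|W|,D+M\}.$$

Taking expectations completes the proof. ∎

### A.4 Proof of Part 2 of Theorem 2

We need an auxiliary likelihood ratio inequality of the type given by Wong and Shen (1995), with constants that are uniform up to the boundary of the simplex. For a single free weight, a related tail bound appears in Ming, Ramdas, Shen, Wang, and Waudby-Smith (2026). The direct proof below uses the shrinking argument of Blum and Kalai (1999) and a comparison of two temperatures in the manner of Catoni (2007). Its constants are not optimized.

**Lemma 3.** Let $p,p_1,\dots,p_m$ be positive densities, let $p_\lambda=\sum_t\lambda_tp_t$, and let $K\subset\Delta$ be nonempty, compact, and convex. Let $\xi_1,\dots,\xi_n$ be independent, with densities whose average is $p$. Put

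$$S=\max_{\lambda\in K}\sum_j\log\frac{p_\lambda(\xi_j)}{p(\xi_j)},\qquad\delta=\min_{\lambda\in K}\|p_\lambda-p\|_1.$$

Then $Ee^{S/6}\le3^{m-1}e^{-n\delta^2/64}$.

*Proof.* Define

$$s_\lambda=\Big(\frac14+\frac34\,\frac{p_\lambda}p\Big)^{1/2},\qquad F(\lambda)=\sum_j\log s_\lambda^2(\xi_j),\qquad H_\lambda=\int(1-s_\lambda)p.$$

Then $s_\lambda\ge1/2$, $\int s_\lambda^2p=1$, and $\int(1-s_\lambda)^2p=2H_\lambda$. By the Cauchy–Schwarz inequality,

$$\tfrac34\|p_\lambda-p\|_1=\int|s_\lambda^2-1|\,p\le2\sqrt{2H_\lambda}.$$

Thus $H_*:=\inf_KH_\lambda\ge9\delta^2/128$.

For $s\ge1/2$ we have

$$s^{-1/9}\le1+\tfrac19(1/s-1)\le1+\tfrac19\{(1-s)+2(1-s)^2\}.$$

The arithmetic–geometric mean inequality gives $E\prod_jw(\xi_j)\le(\int wp)^n$ for every $w\ge0$. Consequently

$$Ee^{F(\lambda)/2}\le e^{-nH_\lambda},\qquad Ee^{-F(\lambda)/18}\le e^{5nH_\lambda/9}.\tag{A.5}$$

The function $F$ is continuous and concave. Let it attain its maximum $F^*$ over $K$ at $\hat\lambda$. Concavity of the logarithm gives $S\le4F^*/3$. Put $Z(\tau)=\int_Ke^{\tau F(\lambda)}d\lambda$, using Lebesgue measure on the affine hull of $K$, or unit mass if $K$ is a point. The map $\lambda\mapsto(8\hat\lambda+\lambda)/9$ sends $K$ into itself, so concavity yields

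$$Z(1/2)\ge9^{-(m-1)}e^{4F^*/9}Z(1/18).$$

Taking square roots and applying the Cauchy–Schwarz inequality,

$$Ee^{S/6}\le Ee^{2F^*/9}\le3^{m-1}\big\{EZ(1/2)\cdot E[1/Z(1/18)]\big\}^{1/2}.\tag{A.6}$$

Let $Y=\int_Ke^{-5nH_\lambda/9}d\lambda$. The first bound in (A.5) gives $EZ(1/2)\le e^{-4nH_*/9}Y$. Also, by the Cauchy–Schwarz inequality,

$$Y^2\le Z(1/18)\int_Ke^{-10nH_\lambda/9}e^{-F(\lambda)/18}d\lambda.$$

The second bound in (A.5) therefore gives $E[1/Z(1/18)]\le1/Y$. So (A.6) is at most $3^{m-1}e^{-2nH_*/9}$, which proves the lemma. ∎

**Lemma 4.** Under (B) there is $c_0>0$ such that

$$\|\alpha(\cdot;\psi,\tilde\lambda)-\alpha(\cdot;\psi^0,\lambda)\|_1\ge c_0|\psi-\psi^0|$$

for all $\psi\in\Psi^+$ and $\tilde\lambda,\lambda\in\Delta$ with $\min_t\lambda_t\ge\gamma$.

*Proof.* Otherwise, by compactness, there is a convergent sequence of triples with $\psi\ne\psi^0$ along which the left side is $o(|\psi-\psi^0|)$. The two limiting densities coincide. By (B), $\psi\to\psi^0$ and $\tilde\lambda-\lambda\to0$, so eventually every $\tilde\lambda_t\ge\gamma/2$. Taylor expansion in $L^1$ writes the difference of the densities as

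$$\sum_t(\tilde\lambda_t-\lambda_t)f_t+\sum_t\tilde\lambda_t(\psi_t-\psi_t^0)'(T-\mu_t)f_t+O(|\psi-\psi^0|^2).$$

The two sums form a combination of fixed linearly independent functions, and their coefficient vector has norm at least $\gamma|\psi-\psi^0|/2$. Their $L^1$ norm is thus at least a fixed positive multiple of $|\psi-\psi^0|$, a contradiction. ∎

We now prove Part 2. We use only that the observations are independent and that the densities in region $i$ have *average* $\alpha(\cdot;\psi^0,\lambda^i)$. Define

$$\Lambda(\psi)=\sum_i\max_{\lambda\in\Delta}\sum_j\log\frac{\alpha(\xi_j^i;\psi,\lambda)}{\alpha(\xi_j^i;\psi^0,\lambda^i)}.$$

This differs from $nIQ(\psi)$ by a term free of $\psi$, and $\Lambda(\hat\psi_{\rm JL})\ge\Lambda(\psi^0)\ge0$.

For $\psi\in\Psi^+$, let $\delta_i=\min_\lambda\|\alpha(\cdot;\psi,\lambda)-\alpha(\cdot;\psi^0,\lambda^i)\|_1$. Average the minimizing weights over $i$. Linearity in the weights, the triangle inequality, and Lemma 4 give $I^{-1}\sum_i\delta_i\ge c_0|\psi-\psi^0|$. Hence $\sum_i\delta_i^2\ge Ic_0^2|\psi-\psi^0|^2$. With $c=c_0^2/64$, Lemma 3 and independence give

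$$Ee^{\Lambda(\psi)/6}\le3^{(m-1)I}\exp(-cnI|\psi-\psi^0|^2).\tag{A.7}$$

Next average (A.1) over the ball of radius $r/\sqrt n$ centered at $\hat\psi_{\rm JL}$, which lies in $\Psi^+$. The linear term vanishes, so the average of $\Lambda$ is at least $-ILr^2/2$. By Jensen's inequality, the average of $e^{\Lambda/6}$ is at least $e^{-ILr^2/12}$.

If $\sqrt n|\hat\psi_{\rm JL}-\psi^0|>r+x$, this ball lies in the nonrandom set $\{\psi\in\Psi^+:\sqrt n|\psi-\psi^0|>x\}$. Apply Markov's inequality to the integral of $e^{\Lambda/6}$ over that set, use (A.7), and substitute $z=\sqrt n(\psi-\psi^0)$. We obtain

$$\Pr\big(\sqrt n|\hat\psi_{\rm JL}-\psi^0|>r+x\big)\le\frac{B^I}{V_r}\int_{|z|>x}e^{-cI|z|^2}dz,$$

where $B=3^{m-1}e^{Lr^2/12}$ and $V_r$ is the volume of a ball of radius $r$ in $\mathbb R^{mk}$.

The integral is at most $e^{-cIx^2/2}\int e^{-c|z|^2/2}dz$. For $x\ge x_0=(4c^{-1}\log B)^{1/2}$, the probability is therefore at most a constant times $e^{-cIx^2/4}$, uniformly in $n$, $I$, and the design. Integration over $x$ gives the bound in expectation. The Borel–Cantelli lemma at $x=x_0$ gives the almost sure bound. ∎

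### A.5 Proof of Corollary 1

The average density within a pool has the form (1), with the average of the weights of its regions. These pooled weights form a design in $\mathcal D_{I/q}$. Appendix A.4 therefore applies with $(qn,I/q)$ in place of $(n,I)$. For the lower bound, apply Part 1 of Theorem 2 with the same replacement, and give each region the weights assigned to its pool. ∎

### A.6 Proof of Theorem 3

Let $\hat\lambda$ be a Borel maximizer of one region's likelihood at $\psi^0$, and put $\hat p_j=\sum_t\hat\lambda_tf_t(\xi_j)$. The conditions for a maximum over $\Delta$ are

$$\sum_jf_t(\xi_j)/\hat p_j\le n,\quad\text{with equality if }\hat\lambda_t>0.\tag{A.8}$$

The convex function $\phi(\cdot,\hat\lambda)$ lies below the JL criterion and touches it at $u(\psi^0)$. We may thus take its gradient, $\rho_{jt}=\hat\lambda_tf_t(\xi_j)/\hat p_j$, as the subgradient in Theorem 1. By (A.8), $A=a'\hat\lambda$, so $P(\lambda)=-E_\lambda a'(\hat\lambda-\lambda)$.

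We first bound $P$ uniformly. For $x>0$, consider the two sets $K=\{\tilde\lambda\in\Delta:\pm a'(\tilde\lambda-\lambda)\ge x\}$, ignoring either if it is empty. Apply Lemma 3 with $p_t=f_t$ and $p=\alpha(\cdot;\psi^0,\lambda)$. Linear independence of the $f_t$ gives $\delta\ge cx$ for a fixed $c>0$, and $\hat\lambda\in K$ implies $S\ge0$. Hence

$$\Pr{}_\lambda\big(|a'(\hat\lambda-\lambda)|\ge x\big)\le2\cdot3^{m-1}e^{-nc^2x^2/64}.$$

Integration gives $|P(\lambda)|\le c_4/\sqrt n$ for all $\lambda$ and $n$.

We next bound $-P(e_1)$ from below. Put

$$\varepsilon=1-\hat\lambda_1,\qquad g_j=\frac{f_2(\xi_j)}{f_1(\xi_j)}-1,\qquad G_j=\max_t\Big|\frac{f_t(\xi_j)}{f_1(\xi_j)}-1\Big|,\qquad z_j=\frac{\hat p_j}{f_1(\xi_j)}.$$

If $\varepsilon\le1/2$, then $z_j\ge1/2$ and $|z_j-1|\le\varepsilon G_j$, and (A.8) gives $\sum_jg_j/z_j\le0$. Therefore

$$\sum_jg_j\le\sum_jg_j(1-1/z_j)\le2\varepsilon\sum_jG_j^2.$$

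In all cases, with $0/0=0$,

$$\varepsilon\ge U_n:=\min\Big\{\frac12,\ \frac{(\sum_jg_j)_+}{2\sum_jG_j^2}\Big\}.$$

Under $f_1$, the hypothesis $2\psi_t^0-\psi_1^0\in\mathcal N$ gives $EG_j^2<\infty$, and $g_j$ has mean 0 and positive variance. Thus $EU_n>0$ for every $n$. By the central limit theorem and the law of large numbers, $\sqrt n\,U_n$ converges in distribution to the positive part of a centered nondegenerate normal variable. Fatou's lemma gives $\liminf\sqrt n\,EU_n>0$, and so $\inf_n\sqrt n\,EU_n>0$. Because $a'\hat\lambda\ge\varepsilon\min_{t\ge2}a_t$, there is $c_5>0$ with $-P(e_1)\ge c_5/\sqrt n$ for all $n$.

Choose $\pi_0<1$ so that $\pi_0c_5-(1-\pi_0)c_4\ge c_5/2$. For the designs in the theorem, $-\bar P_I\ge c_5/(2\sqrt n)$ for all large $I$. Theorem 1 completes the proof, with $c_3=\min\{r,c_5/(2L_1)\}$. ∎
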